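\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\pf}[1]{\bigskip\noindent{\sc Proof of #1.}}
\newcommand{\step}[2]{\medskip\noindent{\sc Step #1} [#2]\par\noindent}
\newcommand{\ep}{\hfill$\Box$}

\title{Anticomonotonic Tests with Bounded Stakes:\\ How Many Hedges Does Additivity Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite state space, a functional that is additive on anticomonotonic (AC) pairs of acts is additive. The known derivation obtains each instance of additivity from a fixed number of AC instances, but their payoffs can be enormous. This paper asks how many AC tests are needed if stakes are bounded. For two acts on $n$ states with payoffs in $[-1,1]$, and tests with payoffs in $[-M,M]$ where $M\geq2$, the worst-case number is, up to universal constant factors, the inverse Ackermann function $\alpha(n,M)$. Thus, very few tests suffice, but no fixed number does. The tests can be chosen so that they also preserve the size of a violation up to a universal factor. For that purpose, a number of order $\alpha(n,M)$ is necessary even if the functional is known to be a Choquet integral. We obtain corresponding bounds for Anscombe--Aumann independence with fifty-fifty mixtures and bounded utility. There, approximate AC independence implies approximate expected utility, with a constant that does not depend on the finite number of states.

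\medskip\noindent
\textbf{Keywords}: Anticomonotonicity, hedging, Cauchy's equation, Choquet integral, inverse Ackermann function

\noindent\textbf{JEL Classification}: D81, C60, C02
\end{abstract}

\section{Introduction}

Preference axioms are often weakened by imposing them only on acts that covary in a prescribed way. Schmeidler (1989) imposed independence only on comonotonic acts and obtained Choquet expected utility. Principi, Wakker, \& Wang (2024; PWW henceforth) imposed it only on anticomonotonic (AC) acts, which hedge each other. They found that the subjective expected utility model of Anscombe \& Aumann (1963) still follows, and concluded that hedges are the critical tests of that model. AC restrictions of diversification axioms were studied by Aouani, Chateauneuf, \& Ventura (2021) and He, Liu, \& Wang (2026).

PWW's results on expected utility, bookmaking, and arbitrage rest on one lemma: on a finite state space, a functional $I$ that is additive on AC pairs is additive. Suppose, accordingly, that an experimenter wants to establish $I(X+Y)=I(X)+I(Y)$ for two given acts by testing only hedges. The proof of the lemma supplies nine tests that do the job. However, if $X$ and $Y$ pay at most one dollar and there are $n$ states, then those tests may involve on the order of $\sqrt n$ dollars. Budgets, position limits, and bounded utility scales all rule this out.

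Our research question is how many AC tests are needed if their stakes must remain bounded. One might expect that a better choice of tests keeps the number fixed, or else that the number grows like $\log n$, the cost of scaling the stakes down by repeated halving. Neither is true. With stakes at most $M\geq 2$, the worst-case number is of the order of the inverse Ackermann function $\alpha(n,M)$ (Theorem~\ref{main}). For fixed $M$, it tends to infinity more slowly than every iterate of the logarithm.

The upper bound supports the view that hedges are the critical tests. For each pair $X,Y$ there is a short list of small hedges such that any violation of additivity at $X,Y$ reappears on the list, reduced in size by at most a universal factor (Theorem~\ref{upper}). The lower bound shows that no list of fixed length can achieve this. This remains so if $I$ is known to be a Choquet integral, so that all instances of comonotonic additivity are granted for free (Theorem~\ref{lower}). Proposition~\ref{AA} gives versions for the independence axiom.

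We know of no earlier study of this question. Related in spirit is the question of how many cancellation conditions are needed for additive representations on finite sets (Fishburn, 1997). Inverse Ackermann bounds are familiar from data structures and discrete geometry (Tarjan, 1975; Yao, 1982; Alon \& Schieber, 1987; Alon et al., 2008), and the nested recursion in our upper bound is of the kind used there. Our lower bound iterates a quantitative differentiation lemma, which we prove by the method of Tao (2009, \S3).

\section{Anticomonotonic tests for additivity: number and stakes}\label{defs}

The \emph{state space} $\Omega$ is finite, with $n$ elements. \emph{Acts} are maps from $\Omega$ to $\R$, and $\|\cdot\|$ is the sup-norm. Acts $U,V$ are \emph{comonotonic} if $(U(\omega)-U(\omega'))(V(\omega)-V(\omega'))\geq0$ for all states $\omega,\omega'$, and \emph{AC} if all these products are nonpositive. For a functional $I:\R^\Omega\to\R$, the \emph{interaction} of two acts is
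\[
D_I(X,Y)=I(X+Y)-I(X)-I(Y).
\]
We drop the subscript in identities that hold for every $I$.

\begin{definition}
A \emph{test} is an AC pair $(U,V)$. Its \emph{stake} is $\max\{\|U\|,\|V\|\}$, and $I$ \emph{passes} it if $D_I(U,V)=0$. We denote by $N(n,M)$ the least $m\geq1$ with the following property. For all acts $X,Y$ with $\|X\|,\|Y\|\leq1$, there are $m$ tests with stakes at most $M$ such that every functional $I$ passing them satisfies $D_I(X,Y)=0$.
\end{definition}

The tests may depend on $X$ and $Y$ but not on $I$. Throughout, $M\geq2$ is an integer. The case $M=2$ allows payoffs just as large as those that $X+Y$ may have.

Write $F^{(j)}$ for the $j$-fold iterate of a function $F$. The Ackermann hierarchy on the positive integers is
\[
F_0(t)=t+1,\qquad F_{k+1}(t)=F_k^{(t)}(t).
\]
Thus, $F_1(t)=2t$, $F_2(t)=t2^t$, and $F_3$ grows like a tower of exponentials. We use the following version of the \emph{inverse Ackermann function}:
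\[
\alpha(n,M)=\min\{k\geq1: F_k(M)\geq n\},\qquad \alpha(n)=\alpha(n,2).
\]
For instance, $\alpha(2048)=3$, and $\alpha(n)\leq4$ for all $n$ up to a tower of $2048$ twos.

\begin{theorem}[The number of AC tests]\label{main}
There is a universal constant $C$ such that, for all $n\geq 1$ and $M\geq2$,
\[
\tfrac12\,\alpha(n,M)-3\;\leq\;N(n,M)\;\leq\;C\,\alpha(n,M).
\]
\end{theorem}

Because $N(n,M)\geq1$, the theorem determines $N(n,M)$ up to a constant factor, uniformly in both arguments. Proofs are collected in Appendix B. Here and later, the value of $C$ that they give is large, and we have not tried to optimize it.

\section{The intuition of the trade-off}\label{intuition}

We first restate the derivation in PWW's Lemma 11 in terms of two identities, both verified by expansion. The first is
\begin{equation}\label{como}
D(P,Q)=D(Q,-Q)-D(P+Q,-Q)+D(0,0).
\end{equation}
If $P,Q$ are comonotonic, then the three pairs on the right are AC. The second says that, if $X=X'+X''$ and $Y=Y'+Y''$, then
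\begin{equation}\label{swap}
\begin{aligned}
D(X,Y)={}&D(X',Y')+D(X'',Y'')\\
&+D(X'+Y',X''+Y'')-D(X',X'')-D(Y',Y'').
\end{aligned}
\end{equation}
Order the states, and take $X',Y'$ nondecreasing and $X'',Y''$ nonincreasing. The first two pairs on the right of Eq.~\ref{swap} are then comonotonic and the other three are AC. This gives nine tests. Their stakes are governed by the \emph{variation} of $X$ and $Y$, i.e., the sum of the absolute changes between consecutive states.

\begin{example}
Let $n=s^2$, and let $(X,Y)$ range over the regular $s\times s$ grid in $[0,1]^2$. For every ordering of the states, the variations of $X$ and $Y$ sum to at least $(s^2-1)/(s-1)=s+1$. One of the four monotone parts therefore has norm above $\sqrt n/8$.
\end{example}

The rest of this section is informal. To save on stakes, write the payoffs of $X$ and $Y$ in digits. If only every third digit is retained, then the pairs of payoffs form a thin set, along which the states can be ordered with little variation. It therefore suffices to split each act into such sparse parts, using Eq.~\ref{swap}. The splitting has a cost, because each alternation between the digits of one part and those of the other adds variation.

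Once a digit has been removed, however, the acts take fewer values, and all later alternations become cheaper. In our numeration system, removing the digit at position $p$ pays for removing about $p$ later digits in the next round. Each of those pays for still more removals in the round after that. This is the recursion $F_{k+1}(p)=F_k^{(p)}(p)$, and each round takes a bounded number of tests.

For the lower bound, think of $I(Z)$ as the derivative of $Z$ with respect to $X$ at a typical point, and as $0$ if there is no derivative. Monotone functions are differentiable at most points. Hence, if one of the three acts $U,V,U+V$ of a test has a nonzero derivative, then all three have derivatives and the test is passed. Yet additivity fails if $Y$ oscillates against $X$ at every scale. With finitely many states, derivatives exist only approximately and only over a range of scales. Each test forces us to shorten that range, at a cost of at most two levels of the Ackermann hierarchy.

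\section{Anticomonotonic tests for additivity: sizes of violations}

An exact implication is of little empirical use if a large violation at $X,Y$ produces only tiny violations in the tests. The next result shows that the loss need not grow with $n$.

\begin{theorem}\label{upper}
There is a universal constant $C$ with the following property. Let $M\geq2$ and $\|X\|,\|Y\|\leq1$. There exist $m\leq C\alpha(n,M)$ tests $(U_j,V_j)$ with stakes at most $M$, and numbers $c_j$ with $\sum_j|c_j|\leq C$, such that
\[
D_I(X,Y)=\sum_{j=1}^m c_jD_I(U_j,V_j)\quad\text{for every functional } I.
\]
In particular, $|D_I(X,Y)|\leq C\max_j|D_I(U_j,V_j)|$.
\end{theorem}

We next define the acts that are hard to test. Their joint range is, up to an affine map, a finite stage of the one-dimensional Sierpi\'nski gasket.

\begin{example}\label{gasket}
Let $d=\lfloor\log_3n\rfloor$, and identify a subset $\Omega_d$ of $\Omega$ with $\{0,1,2\}^d$. For $\omega\in\Omega_d$, put
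\[
x(\omega)=\sum_{i=1}^d\omega_i3^{-i},\qquad X(\omega)=\frac{x(\omega)}4,\qquad Y(\omega)=\sum_{i:\,\omega_i=1}3^{-i}.
\]
Put $X=Y=0$ outside $\Omega_d$.
\end{example}

A \emph{weighting function} $W$ is a set function that is nondecreasing with respect to inclusion, with $W(\emptyset)=0$ and $W(\Omega)=1$. Its \emph{Choquet integral} is $Z\mapsto\min Z+\int_{\min Z}^{\max Z}W(Z>t)\,\mathrm dt$. A functional is \emph{monotonic} if it is nondecreasing in each payoff, and \emph{strictly monotonic} if it is strictly increasing in each.

\begin{theorem}\label{lower}
Let $m\geq1$, $M\geq2$, and $\alpha(n,M)\geq2m+7$. Let $X,Y$ be as in Example~\ref{gasket}. For any $m$ tests $(U_j,V_j)$ with stakes at most $M$, the following two statements hold.
\begin{enumerate}[label=(\roman*)]
\item Some Choquet integral $I$ satisfies $|D_I(X,Y)|>2^M\max_j|D_I(U_j,V_j)|$.
\item Some functional $I$ passes all $m$ tests and has $D_I(X,Y)\neq0$. It can be taken smooth and strictly monotonic, with $I(0)=0$ and $I(Z+c)=I(Z)+c$ for all acts $Z$ and constants $c$.
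\end{enumerate}
\end{theorem}

Choquet integrals are positively homogeneous. For them, the nine tests of \S\ref{intuition} can be scaled down and still imply exact additivity at $X,Y$. But the violations are then scaled down too. Statement (i) shows that no other list of fixed length avoids this loss.

Matters are different under ambiguity aversion. Suppose that $I$ is superadditive with $I(0)=0$, as in the maxmin model of Gilboa \& Schmeidler (1989). Then $I(Y)\geq I(X+Y)+I(-X)$, so that
\[
0\leq D_I(X,Y)\leq D_I(X,-X),
\]
and one test suffices. The need for ever more tests comes from decision makers whose interactions can have either sign.

\section{Anticomonotonic tests for independence}

In the Anscombe--Aumann setup with a best and a worst prize, stakes are bounded automatically. Assume expected utility for lotteries, with utility range $[-1,1]$, and identify acts with elements of $[-1,1]^\Omega$. A \emph{certainty equivalent (CE) functional} is a monotonic $I:[-1,1]^\Omega\to\R$ with $I(c)=c$ for all constants $c$. We consider preferences represented by such a functional, and define
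\[
H_I(X,Y)=2I\bigl(\tfrac12X+\tfrac12Y\bigr)-I(X)-I(Y).
\]
The equality $H_I(X,Y)=0$ says that the fifty-fifty mixture of $X$ and $Y$ is indifferent to the fifty-fifty mixture of their certainty equivalents. For AC acts, it follows from two applications of PWW's AC independence. We allow only the weight $\frac12$ because extreme weights would rescale acts in a single step, circumventing the bound on stakes.

\begin{proposition}\label{AA}
There is a universal constant $C$ such that the following statements hold for every finite $\Omega$, all acts being in $[-1,1]^\Omega$.
\begin{enumerate}[label=(\roman*)]
\item For all $X,Y$ there are at most $C\alpha(n)$ AC pairs $(U_j,V_j)$ such that every CE functional satisfies $|H_I(X,Y)|\leq C\max_j|H_I(U_j,V_j)|$.
\item Let $\alpha(n)\geq6m+11$, and let $X,Y$ be as in Example~\ref{gasket}. For any $m$ AC pairs $(U_j,V_j)$, some continuous and strictly monotonic CE functional has $H_I(U_j,V_j)=0$ for all $j$, but $H_I(X,Y)\neq0$.
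\item If a CE functional satisfies $|H_I(U,V)|\leq\eps$ for all AC pairs, then there is a probability measure $\pi$ with $|I(Z)-\int Z\,\mathrm d\pi|\leq C\eps$ for all $Z$.
\end{enumerate}
\end{proposition}

Statement (iii) is an approximate version of PWW's Theorem 4 for finite state spaces. It follows from (i) and a theorem of Kalton \& Roberts (1983). Chambers \& Echenique (2026, Corollary 4) derived approximate expected utility from approximate independence for all pairs of acts, with unbounded payoffs. Statement (iii) needs only hedges, and only bounded payoffs.

\section{Conclusion}

With bounded stakes, the number of hedges that must be tested to establish one instance of additivity is, in the worst case, of inverse Ackermann order in the number of states. That many tests also preserve the size of violations up to a universal factor. Hence, the reduction of additivity to its AC cases survives budget constraints and measurement error, at a cost that is unbounded but grows extremely slowly. We do not know whether $N(n,2)/\alpha(n)$ converges.

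\section*{Appendix A: Infinite state spaces}

PWW asked whether AC additivity implies additivity on general state spaces if no regularity condition is imposed. We record how Theorem~\ref{lower} bears on this question. Let $\Omega$ consist of all sequences in $\{0,1,2\}$ that are eventually $0$, let acts be the bounded functions, and define $X,Y$ by the formulas of Example~\ref{gasket}. Any finite list of tests has bounded stakes. Restrict all acts to the sequences that vanish after position $d$. For $d$ large, Theorem~\ref{lower}(ii) gives a functional that passes the list but is not additive at $X,Y$.

Now consider the vector space with one basis vector $[Z]$ for each act $Z$. By the above, $[X+Y]-[X]-[Y]$ is not in the span of the vectors $[U+V]-[U]-[V]$ with $U,V$ AC. By the axiom of choice, some linear form vanishes on that span but not on this vector. It defines a functional that is AC additive but not additive.

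\section*{Appendix B: Proofs}

The proofs follow the order of the statements. We use the following elementary facts without further mention. Each $F_k$ is strictly increasing and, for $t\geq2$,
\[
F_{k+1}(t)\geq F_k(F_k(t))>F_k(t)>t+k,\qquad F_2(F_2(t))\geq2^{t2^t}.
\]
In particular, $F_k(t)\geq16^t$ for $k\geq3$ and $t\geq2$.

\pf{Theorem~\ref{main}} The upper bound follows from Theorem~\ref{upper}. By Theorem~\ref{lower}(ii), $m=N(n,M)$ must satisfy $\alpha(n,M)\leq2m+6$. This is the lower bound. \ep

\pf{Theorem~\ref{upper}} For a map $\Phi:\Omega\to\R^2$, such as a pair of acts, let $\len(\Phi)$ be the least length, in the maximum norm, of a path that starts at the origin and visits all values of $\Phi$. If $\Phi$ takes at most $\kappa$ values, then
\begin{equation}\label{detour}
\len(\Phi+\Psi)\leq\len(\Phi)+2\kappa\len(\Psi).
\end{equation}
Indeed, follow the path for $\Phi$ and, at each value of $\Phi$, traverse a translate of the path for $\Psi$ and return. By induction, if $\Phi_i$ takes at most $\kappa_i$ values, then
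\begin{equation}\label{detours}
\len\Bigl(\sum_j\Phi_j\Bigr)\leq2\sum_j\len(\Phi_j)\prod_{i<j}\kappa_i.
\end{equation}
Call a pair $(P,Q)$ \emph{short} if $\|P\|,\|Q\|,\|P+Q\|\leq2$ and $\len(P,Q)\leq2^{15}M$. A \emph{short term} is $\pm D(P,Q)$ with $(P,Q)$ short. For all pairs shown to be short below, the three norm bounds are immediate, and we only estimate the length.

\step{1}{A short term takes boundedly many tests}
First let $\len(P,Q)\leq M/2$. Order the states as the path visits them. Let $P'$ accumulate the positive increments of $P$, starting from $0$, and let $P''$ accumulate the negative ones. Do the same for $Q$. These four monotone acts have norms at most $M/2$. As in \S\ref{intuition}, Eqs.~\ref{como} and \ref{swap} express $D(P,Q)$ as a signed sum of the interactions of nine tests with stakes at most $M$.

For a general short pair, use the following case of Eq.~\ref{swap}:
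\begin{equation}\label{half}
D(P,Q)=2D\bigl(\tfrac P2,\tfrac Q2\bigr)+D\bigl(\tfrac{P+Q}2,\tfrac{P+Q}2\bigr)-D\bigl(\tfrac P2,\tfrac P2\bigr)-D\bigl(\tfrac Q2,\tfrac Q2\bigr).
\end{equation}
By Eq.~\ref{como}, the last three terms take nine tests with stakes at most $2$. After 16 halvings, the length is at most $M/2$. Hence, a short term is a linear combination of the interactions of at most $153$ tests with stakes at most $M$, and the absolute coefficients sum to at most $9\cdot2^{17}$.

\step{2}{Rounding}
Let $\|X\|,\|Y\|\leq1$, and let $q$ be a positive integer. Put $X'=\lfloor qX\rfloor/q$ and $X''=X-X'$, and similarly for $Y$. Consider the last three pairs in Eq.~\ref{swap}. In each, the first act takes at most $4q+1$ values, all in $[-2,2]$, and the second has its values in $[0,2/q]$. By Eq.~\ref{detour}, each pair has length at most $6+4(4q+1)/q\leq26$. Therefore,
\begin{equation}\label{round}
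D(X,Y)=D(X',Y')+D(X'',Y'')+\text{three short terms}.
\end{equation}
Further,
\begin{equation}\label{roundlen}
\len(X',Y')\leq4q+5,\qquad\len(X'',Y'')\leq n/q.
\end{equation}
For the first bound, go to a corner of the grid of mesh $1/q$ in $[-1,1]^2$ and traverse it row by row. For the second, visit the values in any order.

\step{3}{Reduction to finitely many digits}
Let $\tau$ be the least positive multiple of $3$ with $16^\tau\geq M$, so that $16^\tau\leq2^{12}M$. For $t\geq\tau$, define
\[
s_t=\tau+(\tau+1)+\dots+t,\qquad q_t=16^{s_t},\qquad X^{t}=\lfloor q_tX\rfloor/q_t.
\]
Let $T=\max\{n,\tau\}$ and $G=\{\tau+1,\dots,T\}$. The \emph{digit} of $X$ at position $t\in G$ is $X_t=X^{t}-X^{t-1}$. Its values are in $\{0,1,\dots,16^t-1\}/q_t$. For $S\subseteq G$, put $X_S=\sum_{t\in S}X_t$. The same notation applies to $Y$.

Apply Step 2 to $(X,Y)$ with $q=q_T\geq n$. By Eq.~\ref{roundlen}, the pair of remainders is short. Next apply Step 2 to $(X^T,Y^T)$ with $q=q_\tau\leq2^{12}M$. Now the rounded pair is short, and the remainders are $X_G$ and $Y_G$. Thus,
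\begin{equation}\label{middle}
D(X,Y)=D(X_G,Y_G)+\text{eight short terms}.
\end{equation}

\step{4}{If all elements of $S\subseteq G$ are congruent modulo $3$, then $(X_S,Y_S)$ is short}
The pair $(X_t,Y_t)$ has its values in a square grid with $16^{2t}$ points, mesh $1/q_t$, and a corner at the origin. Its length is at most $16^{2t}/q_t$. By Eq.~\ref{detours},
\[
\len(X_S,Y_S)\leq2\sum_{t\in S}16^{e_t},\qquad\text{where } e_t=2\sum_{u\in S,\,u\leq t}u-s_t.
\]
The triples $\{u-1,u,u+1\}$, for $u\in S$ with $u\leq t$, are disjoint subsets of $\{\tau,\dots,t+1\}$. Hence, $3\sum_{u\in S,\,u\leq t}u\leq s_t+t+1$. Because $\tau\geq3$, we also have $s_t\geq2t-1+3(t-\tau-1)$. It follows that
\[
e_t\leq(2t+2-s_t)/3\leq\tau+2-t.
\]
The length is therefore at most $2(16+1+16^{-1}+\cdots)<35$.

\step{5}{Removed digits pay for splitting}
Let $\Lambda$ be an infinite set of integers with least element $\tau$, and partition $G\setminus\Lambda$ into two sets $S$ and $R$. A \emph{run} is a maximal interval of consecutive integers that is contained in $S$ or contained in $R$. Assume that, for each $p\in\Lambda$, at most $2p$ runs lie between $p$ and the next element of $\Lambda$. We claim that
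\begin{equation}\label{split}
D(X_{S\cup R},Y_{S\cup R})=D(X_S,Y_S)+D(X_R,Y_R)+\text{three short terms}.
\end{equation}
Let $Z_J$ stand throughout for $X_J$, for $Y_J$, or for $X_J+Y_J$. By Eq.~\ref{swap}, it suffices to show that $(Z_S,Z_R)$ is short in each of the three cases.

List the runs $J_1,J_2,\dots$ from left to right. Then $(Z_S,Z_R)=\sum_j\Phi_j$, where $\Phi_j$ is $(Z_{J_j},0)$ or $(0,Z_{J_j})$. If $J_j=\{a,\dots,c\}$, then the values of $Z_{J_j}$ are multiples of $1/q_c$ in $[0,2/q_{a-1})$. Hence, $\len(\Phi_j)\leq2/q_{a-1}$, and $\Phi_j$ takes at most $\kappa_j=2\prod_{u\in J_j}16^u$ values.

Let $g$ be the sum of the elements of $\Lambda$ below $a$. These elements and the earlier runs partition $\{\tau,\dots,a-1\}$. Further, $j\leq2g$ by our assumption. Thus,
\[
\len(\Phi_j)\prod_{i<j}\kappa_i\leq2^j16^{-g}\leq2^{-j}.
\]
Eq.~\ref{detours} gives $\len(Z_S,Z_R)\leq2$, proving the claim.

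\step{6}{The Ackermann recursion}
Let $\Lambda_0=\{\tau,\tau+3,\tau+6,\dots\}$ and, for $i\geq1$,
\[
\Lambda_i=\{\tau,F_i(\tau),F_i^{(2)}(\tau),\dots\}.
\]
Then $\Lambda_{i+1}\subseteq\Lambda_i$, and fewer than $p$ elements of $\Lambda_i$ lie strictly between $p\in\Lambda_{i+1}$ and the next element of $\Lambda_{i+1}$. Both facts hold because that next element is $2p$ if $i=0$, and $F_i^{(p)}(p)$ if $i\geq1$.

Put $G_i=G\setminus\Lambda_i$ and $k=\alpha(n,M)+3$. We have
\[
F_k(\tau)\geq F_{k-1}(F_{k-1}(\tau))\geq F_{k-1}(16^\tau)\geq F_{k-1}(M)>n.
\]
Hence, $F_k(\tau)>T$ and $G_k=G$.

For $0\leq i<k$, apply Step 5 with $\Lambda=\Lambda_{i+1}$, $R=G_i$, and $S=G_{i+1}\setminus G_i$. The gap after $p\in\Lambda_{i+1}$ contains fewer than $p$ elements of $S$ and, hence, fewer than $2p$ runs. Because $S$ consists of multiples of $3$, Step 4 also applies. We obtain
\[
D(X_{G_{i+1}},Y_{G_{i+1}})=D(X_{G_i},Y_{G_i})+\text{four short terms}.
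\]
Finally, split $G_0$ into its two residue classes modulo $3$. Step 5 with $\Lambda=\Lambda_0$, together with Step 4, shows that $D(X_{G_0},Y_{G_0})$ is a sum of five short terms. By Eq.~\ref{middle}, $D(X,Y)$ is a sum of $4k+13$ short terms whenever $\|X\|,\|Y\|\leq1$.

\step{7}{Bounding the sum of the coefficients}
Apply Step 2 with $q=2$. The rounded pair is short, so that $D(X,Y)$ is $D(X'',Y'')$ plus four short terms. Next apply Eq.~\ref{half} to $(2X'',2Y'')$. Its last three pairs have length at most $1$. Thus, $D(X,Y)$ equals $\frac12D(2X'',2Y'')$ plus seven short terms, each with coefficient $1$ or $\frac12$.

Because $\|2X''\|,\|2Y''\|\leq1$, this operation can be repeated. Perform it $k$ times, and apply the conclusion of Step 6 to the remaining pair. Then $D(X,Y)$ is a combination of $11k+13$ short terms. As $k\geq4$, the absolute coefficients sum to at most $14+2^{-k}(4k+13)\leq16$. Step 1 completes the proof. \ep

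\pf{Theorem~\ref{lower}} Put $a_0=3m+M+7$ and $\eps=2^{-a_0}$. For two given states $\omega,\omega'$, we write $\Delta Z=Z(\omega')-Z(\omega)$. On a set $E\subseteq\Omega_d$, \emph{monotone} means monotone as a function of the variable $x$ of Example~\ref{gasket}. An act $Z$ is \emph{$\eps$-linear on $E$ with slope $s$} if
\[
|\Delta Z-s\Delta x|\leq\eps|\Delta x|\quad\text{for all pairs of states in }E.
\]
If $|s|>\eps$, then $Z$ is strictly monotone on $E$.

We say that $E\subseteq\Omega_d$ has \emph{rank $k$} if there are integers $a\geq a_0$ and $b\geq F_k(2^{30a})$ such that
\begin{equation}\label{rank}
|E|\geq2^{b-a},\qquad\text{and}\qquad|\Delta x|\geq2^{-b}\ \text{ for all distinct states in }E.
\end{equation}
A set of rank $k$ also has all smaller ranks, and it contains at least two states.

\step{1}{$\Omega_d$ has rank $2m+3$}
Write $F=F_{2m+3}$. By assumption, $n>F_{2m+6}(M)\geq F^{(8)}(M)$. We have $F(M)\geq M+2m+3$, and $F(t)\geq16^t\geq100t$ for $t\geq2$. Successively,
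\[
F^{(2)}(M)\geq30a_0,\qquad F^{(3)}(M)\geq2^{30a_0},\qquad F^{(5)}(M)\geq3^{F(2^{30a_0})}.
\]
Hence, $d\geq F(2^{30a_0})$. The $3^d$ values of $x$ are at least $3^{-d}$ apart, so that Eq.~\ref{rank} holds with $a=a_0$ and $b=\lceil d\log_23\rceil$.

\step{2}{Neither $Y$ nor $X+Y$ is strictly monotone on a set of rank $2$}
Consider states $\omega^0,\omega^1,\omega^2$ that agree before coordinate $i$ and have $0,1,2$, respectively, in coordinate $i$. Then $x(\omega^0)<x(\omega^1)<x(\omega^2)$. Both $Y(\omega^1)-Y(\omega^0)$ and $Y(\omega^1)-Y(\omega^2)$ exceed $3^{-i}/2$, whereas $X(\omega^2)-X(\omega^1)<3^{-i}/2$. Therefore, both $Y$ and $X+Y$ first rise and then fall along this triple.

Suppose that one of these acts is strictly monotone on a set $E$ of rank $2$. Then $E$ contains no such triple, so that, for each $\ell$, its states have at most $2^\ell$ different initial segments of length $\ell$. Because $3^{2/3}>2$, Eq.~\ref{rank} implies that distinct states of $E$ have distinct initial segments of length $\min\{d,\lceil2b/3\rceil\}$. Hence, $b-a\leq2b/3+1$. This contradicts $b\geq2^{30a}$.

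\step{3}{Differentiation costs one rank}
The selection of scales in the next proof follows Tao (2009, \S3).

\begin{lemma}\label{diff}
Let $k\geq2$, and let $E$ have rank $k+1$. Suppose that, along some ordering of $E$, the variations of $x,Z_1,\dots,Z_p$ sum to at most $\eps^{-2}$. Then $E$ has a subset of rank $k$ on which $Z_1,\dots,Z_p$ are all $\eps$-linear.
\end{lemma}

\noindent{\sc Proof.} Take $a,b$ as in the definition of rank $k+1$, and put
\[
\eta=2^{-b},\qquad L=2^{2a},\qquad\sigma=2^{-4a},\qquad\delta=2^{-10a},\qquad K=2^{28a}.
\]
Join the points $(x,Z_1,\dots,Z_p)(\omega)$, for $\omega\in E$, by line segments in the given order. Traverse them at unit Euclidean speed and then rest. This defines a $1$-Lipschitz map $\gamma:[0,L]\to\R^{p+1}$. Let $t(\omega)$ be the time at which the vertex for $\omega$ is reached. For distinct states, $|\Delta t|\geq|\Delta x|\geq\eta$.

\smallskip
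\emph{Choice of two scales.} Let $u_0=2^{30a}$ and $u_{i+1}=F_k^{(4)}(u_i)$. Because $4K\leq u_0$, we have $u_K\leq F_{k+1}(u_0)\leq b$. Partition $[0,L]$ into intervals of length $2^{-u_i}$, and let $g_i$ equal, on each of them, the average of $\gamma'$ over it. The partitions are nested. Hence, the differences $g_{i+1}-g_i$ are orthogonal in $L^2$, and their squared norms sum to at most $L$. By the pigeonhole principle and the Cauchy--Schwarz inequality, there is an $i<K$ such that $h=|g_{i+1}-g_i|$ satisfies
\[
\int_0^Lh\leq L/\sqrt K=2^{-12a}.
\]
Fix this $i$, and put $R=2^{-u_i}$ and $r=2^{-u_{i+1}}$. Then $\eta\leq r$ and $4r\leq\sigma R$. We call the intervals of length $R$ \emph{cells}.

Let $v=(v_0,\dots,v_p)$ be the value of $g_i$ on a cell, so that $|v|\leq1$. For $t<t'$ in that cell,
\begin{equation}\label{approx}
|\gamma(t')-\gamma(t)-(t'-t)v|\leq4r+\int_t^{t'}h.
\end{equation}
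Indeed, $\gamma'-g_{i+1}$ has norm at most $2$ and integrates to $0$ over each interval of the finer partition, and $[t,t']$ covers at most two of those intervals partially.

\smallskip
\emph{Discarding bad states.} Call $\omega\in E$ \emph{bad} if, for some other $\omega'\in E$, the average of $h$ over the closed interval between $t(\omega)$ and $t(\omega')$ exceeds $\delta$. The other states of $E$ are \emph{good}. Let $B$ be the union of all these intervals. A minimal subfamily with union $B$ covers no point more than twice, so that $B$ has measure at most $2\delta^{-1}\int h\leq2\cdot2^{-2a}$. Each component of $B$ has some length $\ell\geq\eta$ and contains at most $2\ell/\eta$ of the times $t(\omega)$. The number of bad states is therefore at most $4\cdot2^{-2a}/\eta\leq|E|/4$.

\smallskip
\emph{Discarding slow cells.} Call a cell \emph{slow} if $|v_0|<\sigma$. By Eq.~\ref{approx}, two good states with times in the same slow cell have $|\Delta x|\leq\sigma R+\delta R+4r\leq3\sigma R$. Thus, a slow cell holds at most $4\sigma R/\eta$ good states. All slow cells together hold at most $4\sigma L/\eta=4\cdot2^{-2a}/\eta\leq|E|/4$ of them. Consequently, some cell that is not slow holds at least
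\[
\frac{|E|}{2}\cdot\frac RL\geq2^{b-a'}
\]
good states, where $a'=u_i+3a+1$.

\smallskip
\emph{Thinning.} Put $b'=u_{i+1}-10a-2$, so that $b'\leq b$ and $2^{-b'}=4r/\delta$. List the good states of this cell by increasing $x$. Keep the first, and every $2^{b-b'}$th thereafter. The resulting set $E'$ satisfies Eq.~\ref{rank} with $a',b'$.

For distinct states of $E'$, we have $|\Delta t|\geq|\Delta x|\geq4r/\delta$. Eq.~\ref{approx} thus gives $|\Delta\gamma-v\Delta t|\leq2\delta|\Delta t|$. In particular, $|\Delta x|\geq(\sigma-2\delta)|\Delta t|\geq\sigma|\Delta t|/2$. For each $l$, the slope $s=v_l/v_0$ has $|s|\leq1/\sigma$, and
\[
|\Delta Z_l-s\Delta x|\leq2\delta(1+1/\sigma)|\Delta t|\leq8\delta\sigma^{-2}|\Delta x|=2^{3-2a}|\Delta x|\leq\eps|\Delta x|.
\]

It remains to check the rank. We have $a_0\leq a'\leq2u_i$, and $F_k^{(2)}(u_i)\geq2^{60u_i}\geq2^{30a'}$ because $k\geq2$. Hence,
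\[
u_{i+1}\geq2F_k^{(3)}(u_i)\geq F_k(2^{30a'})+u_i.
\]
As $u_i\geq10a+2$, it follows that $b'\geq F_k(2^{30a'})$. \emph{QED}

\step{4}{Treating the tests one at a time}
By the \emph{level sets} of an act $Z$, we mean the sets $\{Z>t\}$ other than $\emptyset$ and $\Omega$. For a nonempty proper subset $A$ of $\Omega$, let $\nu_Z(A)$ be the Lebesgue measure of $\{t:\{Z>t\}=A\}$. Then $Z=\min Z+\sum_A\nu_Z(A)1_A$. For a family $\A$ of such subsets, put
\[
Z^\A=\sum_{A\in\A}\nu_Z(A)1_A.
\]
Because the level sets of $Z$ are nested, for any two states,
\begin{equation}\label{between}
\Delta Z^\A\text{ lies between }0\text{ and }\Delta Z.
\end{equation}
Further, $\Delta Z^\A=\Delta Z$ if $\A$ contains all level sets of $Z$.

The \emph{acts of test $j$} are $U_j$, $V_j$, and $U_j+V_j$. Let $\mathcal Z$ consist of the acts of all $m$ tests together with $X$, $Y$, and $X+Y$. We will shrink a set $E$, enlarge a family $\A$, and declare tests \emph{treated}, while maintaining two properties:
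\begin{enumerate}[label=(\alph*)]
\item For each $A\in\A$, the act $1_A$ is monotone on $E$.
\item For each act $Z$ of a treated test, either $\A$ contains all level sets of $Z$, or $|\Delta Z|\leq2\eps|\Delta x|$ on $E$.
\end{enumerate}
Both properties are preserved when $E$ shrinks. Initially, $E=\Omega_d$, the family $\A$ consists of the level sets of $X$, and no test is treated. We alternate between two moves.

\smallskip
\emph{First move.} Order $E$ by $x$. By (a), for $Z\in\mathcal Z$ the variation of $Z^\A$ is at most $\sum_A\nu_Z(A)\leq4M$. These variations and that of $x$ sum to at most $1+12(m+1)M\leq\eps^{-2}$. Using Lemma~\ref{diff}, shrink $E$ so that $Z^\A$ is $\eps$-linear on it for every $Z\in\mathcal Z$, say with slope $s_Z$. Stop if $|s_Z|\leq2\eps$ for all acts $Z$ of all untreated tests.

\smallskip
\emph{Second move.} Otherwise, take an untreated test $(U,V)$ having an act $Z$ with $|s_Z|>2\eps$. By Eq.~\ref{between}, $|\Delta Z|\geq\eps|\Delta x|$ on $E$. Order $E$ by $U-V$. Because $U,V$ are AC, $U$ is nondecreasing and $V$ is nonincreasing along this ordering. The variations of $U,V,U+V$ are thus at most $2M,2M,4M$, and that of $x$ is at most $4M/\eps$. Their sum is at most $\eps^{-2}$.

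Using Lemma~\ref{diff}, shrink $E$ so that $U,V,U+V$ are $\eps$-linear on it. Each of these three acts is now either strictly monotone on $E$ or has increments there of absolute value at most $2\eps|\Delta x|$. Add the level sets of the strictly monotone ones to $\A$, and declare the test treated. Properties (a) and (b) hold again. Return to the first move.

\smallskip
The procedure stops, at the end of a first move, after at most $2m+1$ applications of the lemma. By Step 1, all these applications are legitimate, and the final set $E$ has rank $2$.

\step{5}{Statement (i)}
Take the final $E$ and $\A$, and fix two distinct states of $E$. For every act $Z$, define
\[
J(Z)=\frac{\Delta Z^\A}{\Delta x}=\sum_A\nu_Z(A)w(A),
\]
where $w(A)=\Delta1_A/\Delta x$ for $A\in\A$, and $w(A)=0$ for all other sets.

For an act $Z$ of a treated test, (b) and Eq.~\ref{between} give $|J(Z)-\Delta Z/\Delta x|\leq2\eps$. Because $\Delta Z/\Delta x$ is additive in $Z$, such a test has $|D_J|\leq6\eps$. For an act $Z$ of an untreated test, the stopping rule gives $|J(Z)|\leq3\eps$. Such a test has $|D_J|\leq9\eps$.

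On the other hand, $J(X)=1/4$. For $Z=Y$ and $Z=X+Y$, we have $|s_Z|\leq\eps$. Otherwise $Z^\A$ and, by Eq.~\ref{between}, $Z$ would be strictly monotone on $E$, contrary to Step 2. Thus, $|J(Y)|,|J(X+Y)|\leq2\eps$, and $|D_J(X,Y)|\geq\frac14-4\eps\geq\frac18$. Because $8^m2^M\cdot9\eps=\frac9{128}<\frac18$,
\begin{equation}\label{gap}
|D_J(X,Y)|>8^m2^M\max_j|D_J(U_j,V_j)|.
\end{equation}

For small $\lambda>0$, the set function $W(A)=|A|/n+\lambda w(A)$ is a weighting function. Its Choquet integral is $I(Z)=\bar Z+\lambda J(Z)$, where $\bar Z$ is the average payoff of $Z$. Hence, $D_I=\lambda D_J$, and (i) follows.

\step{6}{Statement (ii)}
Identify acts that differ by a constant, and let $\mathcal Q$ be the finite set of nonzero classes of acts in $\mathcal Z$. Give each $\varphi:\mathcal Q\to\R$ the value $0$ at the zero class. Then
\[
D_\varphi(X,Y)=\langle\rho_0,\varphi\rangle,\qquad D_\varphi(U_j,V_j)=\langle\rho_j,\varphi\rangle
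\]
for integer vectors $\rho_0,\dots,\rho_m\in\R^{\mathcal Q}$ of Euclidean norm at most $3$.

Suppose that $\rho_0$ is in the span of $\rho_1,\dots,\rho_m$. Expand it in a linearly independent subfamily, and apply Cramer's rule to a nonsingular square submatrix of maximal size. The denominator is a nonzero integer. By Hadamard's inequality, the numerators have absolute value at most $3^m$. The absolute coefficients therefore sum to at most $m3^m\leq8^m$. But $J(0)=0$ and $J(Z+c)=J(Z)$ for constants $c$, so that $J$ defines one such $\varphi$. This contradicts Eq.~\ref{gap}.

Hence, some $\varphi$ is orthogonal to $\rho_1,\dots,\rho_m$ but not to $\rho_0$. Extend it to a smooth function with compact support on $\R^\Omega$ modulo constants, still vanishing at the zero class. For small $\lambda>0$, the functional $I(Z)=\bar Z+\lambda\varphi(Z)$ has positive partial derivatives and all the other properties in (ii). \ep

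\pf{Proposition~\ref{AA}} This proof uses Theorems~\ref{upper} and \ref{lower}. Every functional in it has $I(0)=0$. Hence, if $P,Q,P+Q\in[-1,1]^\Omega$, then
\begin{equation}\label{DH}
D_I(P,Q)=H_I(P,Q)-H_I(P+Q,0).
\end{equation}

(i) Expansion gives
\[
H_I(X,Y)=4D_I\bigl(\tfrac X4,\tfrac Y4\bigr)-2H_I\bigl(\tfrac{X+Y}2,0\bigr)+H_I(X,0)+2H_I\bigl(\tfrac X2,0\bigr)+H_I(Y,0)+2H_I\bigl(\tfrac Y2,0\bigr).
\]
Apply Theorem~\ref{upper} with $M=2$ to the functional $Z\mapsto I(Z/4)$, extended arbitrarily outside $[-4,4]^\Omega$. It expresses $D_I(X/4,Y/4)$ through tests with stakes at most $\frac12$. Apply Eq.~\ref{DH} to each of them. Because every pair $(Z,0)$ is AC, (i) follows.

(ii) For any $P,Q$, with $S=(P+Q)/2$, Eq.~\ref{como} gives
\[
H_I(P,Q)=D_I(P,Q)-D_I(S,S)=D_I(P,Q)+D_I(2S,-S)-D_I(S,-S).
\]
For each $(P,Q)=(U_j,V_j)$, take the three pairs on the right as tests. For $(P,Q)=(X,Y)$, take the last two. These are $3m+2$ tests with stakes at most $2$, and $\alpha(n)\geq2(3m+2)+7$. Restrict the functional of Theorem~\ref{lower}(ii) to $[-1,1]^\Omega$.

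(iii) By (i), $|H_I|\leq\delta$ on all pairs, where $\delta$ is a universal multiple of $\eps$. Put $v(A)=I(1_A)$. By Eq.~\ref{DH}, $|v(A\cup B)-v(A)-v(B)|\leq2\delta$ for disjoint $A,B$. Kalton \& Roberts (1983) proved the following: if a real function on an algebra of sets vanishes at $\emptyset$ and is additive on disjoint pairs up to an error $\theta$, then it is uniformly within $45\theta$ of a finitely additive signed measure. Take such a measure $\mu$, with $|v-\mu|\leq90\delta$.

Let $f(Z)=I(Z)-\int Z\,\mathrm d\mu$, so that $H_f=H_I$. Let $\beta$ be the supremum of $|f|$ on $[0,1]^\Omega$, which is finite by monotonicity. Each $Z\in[0,1]^\Omega$ can be written as $(1_A+Z')/2$ with $A=\{Z\geq\frac12\}$ and $Z'\in[0,1]^\Omega$. Hence, $2\beta\leq90\delta+\beta+\delta$, i.e., $\beta\leq91\delta$. For $Z\in[-1,1]^\Omega$, the bound $|H_f(Z,1)|\leq\delta$ then gives $|f(Z)|\leq273\delta$.

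Because $v\geq0$ and $v(\Omega)=1$, the negative part of $\mu$ has mass at most $90\delta$, and the positive part has mass within $180\delta$ of $1$. Write the positive part as a multiple of a probability measure $\pi$. Then $\sum_\omega|\mu(\omega)-\pi(\omega)|\leq270\delta$, and $|I(Z)-\int Z\,\mathrm d\pi|\leq543\delta$ for all $Z$. \ep

\section*{References}
\begin{list}{}{\leftmargin 2em \itemindent -2em \itemsep 2pt}
\item Alon, N., H. Kaplan, G. Nivasch, M. Sharir, \& S. Smorodinsky (2008). Weak $\eps$-nets and interval chains. \emph{Journal of the ACM} 55(6), Article 28.
\item Alon, N. \& B. Schieber (1987). Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University.
\item Anscombe, F. J. \& R. J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34, 199--205.
\item Aouani, Z., A. Chateauneuf, \& C. Ventura (2021). Propensity for hedging and ambiguity aversion. \emph{Journal of Mathematical Economics} 97, 102543.
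\item Chambers, C. P. \& F. Echenique (2026). Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126, version of January 2026.
\item Fishburn, P. C. (1997). Cancellation conditions for multiattribute preferences on finite sets. In \emph{Essays in Decision Making}. Springer, Berlin.
\item Gilboa, I. \& D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.
\item He, X., F. Liu, \& R. Wang (2026). Diversification preferences and risk attitudes. arXiv:2601.04067.
\item Kalton, N. J. \& J. W. Roberts (1983). Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278, 803--816.
\item Principi, G., P. P. Wakker, \& R. Wang (2024). Anticomonotonicity for preference axioms: The natural counterpart to comonotonicity. arXiv:2307.08542, version of December 2024.
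\item Schmeidler, D. (1989). Subjective probability and expected utility without additivity. \emph{Econometrica} 57, 571--587.
\item Tao, T. (2009). A quantitative version of the Besicovitch projection theorem via multiscale analysis. \emph{Proceedings of the London Mathematical Society} 98, 559--584.
\item Tarjan, R. E. (1975). Efficiency of a good but not linear set union algorithm. \emph{Journal of the ACM} 22, 215--225.
\item Yao, A. C. (1982). Space-time tradeoff for answering range queries. \emph{Proceedings of the 14th ACM Symposium on Theory of Computing}, 128--136.
\end{list}

\end{document}
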